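\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Exact minimax risk of one-round distributed PCA for partially sparse eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-round distributed principal component analysis when the dimension $p$ is proportional to the local sample sizes, the number of machines is fixed, and the non-spiked part of the covariance matrix is unknown and unstructured. Each leading eigenvector has a few strong coordinates and a delocalized remainder. For Gaussian data we find the exact limiting minimax risk over all protocols with messages of $o(p^2)$ bits. It is the residual of an additive regression in a low-dimensional model built from the Marchenko--Pastur equation. A polynomial-time algorithm with messages of nearly linear length attains it. The algorithm debiases the whole local spectrum, and it improves on the strong coordinates even when no machine sees an outlying eigenvalue. As the number of machines grows, the optimal risk always tends to zero. For a sufficiently rich bulk, the local phase transition decides whether it does so at the pooled rate.
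\end{abstract}

\section{Introduction}

When a data set is split by samples, the cheapest way to run principal component analysis (PCA) is to let each machine send one short message to a server. Suppose that machine $\ell\in[m]$ holds $n_\ell$ observations in $\R^p$ with covariance matrix $\Sigma$, and that the target is the span of the top $K$ eigenvectors $u_1,\dots,u_K$.

Fan et al.\ \cite{fan} average the local sample projections and match the pooled rate when the local samples are large. Matters change when $p/n_\ell\to c_\ell\in(0,\infty)$. A local eigenvector then keeps a nonzero angle to its target, and below the Baik--Ben Arous--P\'ech\'e (BBP) threshold it is asymptotically orthogonal to it \cite{bbp,paul}. Li, Zhang and Zhou \cite{lzz} compute the resulting loss of efficiency and remove it by further rounds. Baharav et al.\ \cite{bah} find the best weights for the local eigenvectors under white noise.

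Li, Li, Wang, Yin and Zhu \cite{src} show that part of the error can be undone in one round, for a general bulk. Above the local threshold, the coordinates of $u_i$ that are of order one can be recovered by rescaling the local eigenvectors. This gives consistency for fixed $m$ if $u_i$ is sparse. If $u_i$ is \emph{mixed}, so that it also has a delocalized part, an error remains. Their work leaves two basic questions open. How small can this error be made by any method? And are the leading local eigenvectors the right thing to send?

In this paper we answer both. The answer is easiest to state for $K=1$ and one strong coordinate, say the first, with $u_{11}^2\to s>0$. Let $\Pi$ be the limiting spectral measure of $\Sigma$ in the direction $e_1$. Draw $t\sim\Pi$. Given $t$, draw independent $x_\ell\sim\nu_{\ell,t}$, where $\nu_{\ell,t}$ describes how a population eigenvector with eigenvalue $t$ spreads over the sample spectrum of machine $\ell$. The minimax squared Frobenius error for $u_1u_1^\top$ converges to
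\begin{equation}\label{intro}
\frac2s\inf_{f_1,\dots,f_m}\E\Big(\mathbf 1\{t=\lambda_1\}-\sum_{\ell=1}^mf_\ell(x_\ell)\Big)^2 .
\end{equation}
The optimal message of machine $\ell$ is $f_\ell(S_\ell)e_1$, where $S_\ell$ is its sample covariance matrix. We prove the corresponding statement for any fixed numbers of spikes and strong coordinates. The lower bound covers all one-round protocols with $o(p^2)$ bits and unlimited computation. The matching algorithm needs neither the bulk nor the locations of the strong coordinates. No BBP condition is imposed. Taking $m=1$ gives the exact centralized minimax risk.

Several ingredients are known. The kernel $\nu_{\ell,t}$ is that of Ledoit and P\'ech\'e \cite{lp}, and debiasing of bilinear forms goes back to Mestre \cite{mes}. Bloemendal et al.\ \cite{bkyy} note that bulk eigenvectors carry information on subcritical spikes. Goldberg and Kercheval \cite{gk} shrink a sample eigenvector toward a known direction. Nonlinear spectral transforms appear in Bayesian work on additive rotationally invariant noise \cite{bar,dlm}, where optimality is either a replica prediction or holds within a class of iterative algorithms. General communication lower bounds \cite{zdjw,brav,bho} give rates up to constant or logarithmic factors. To our knowledge, the exact risk for mixed eigenvectors and a general bulk is new even for $m=1$. The main difficulty is that the machines share a nuisance parameter of dimension of order $p^2$, about which their messages can be informative.

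Section 2 describes the model and the bias of spectral functions. Section 3 gives the algorithm, Section 4 the main results, and Section 5 an example in closed form. All proofs are in the Supplementary Material at the end.

\section{Preliminaries on the spiked model}

\subsection{Notation}

Machine $\ell$ holds $X_\ell\in\R^{p\times n_\ell}$, and $S_\ell=X_\ell X_\ell^\top/n_\ell$. Write $\Sigma=\sum_i\lambda_iu_iu_i^\top$ with decreasing eigenvalues, and $U=(u_1,\dots,u_K)$. In a \emph{one-round protocol with budget $B$}, each machine sends $B$ bits computed from its own data. Private and shared randomness are allowed. The server sees the messages and outputs a rank-$K$ orthogonal projection $\hat P$. The loss is
\[
\rho^2=\|\hat P-UU^\top\|_F^2=2K-2\sum_{i=1}^K|\hat Pu_i|^2 .
\]
Vector norms are written $|\cdot|$.

\subsection{Spiked model}

The top $K$ population eigenvalues are separated from the others, whose empirical distribution tends to a law $H$. The leading eigenvectors have entries of order one on a set $\cA$ of $k$ \emph{strong} coordinates, and vanishing entries elsewhere. The weak entries may carry a positive share of the norm. The position of the strong coordinates relative to the spectrum is recorded by the $k\times k$ matrix-valued measure $\Pi$ defined by
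\begin{equation}\label{Pi}
\big(h(\Sigma)_{aa'}\big)_{a,a'\in\cA}\longrightarrow\int h\,d\Pi\qquad\text{for all continuous }h .
\end{equation}
Its total mass is $I_k$. Formal assumptions are in Section 4.

\subsection{Bias of spectral functions}

Let $\mu_\ell$ be the limiting spectral distribution of $S_\ell$. For $t>0$, define the probability measure $\nu_{\ell,t}$ on $[0,\infty)$ by
\begin{equation}\label{nu}
\int\frac{d\nu_{\ell,t}(x)}{x-z}=\frac1{t\,w_\ell(z)-z},\qquad
w_\ell(z)=1+c_\ell\int\frac{x}{z-x}\,d\mu_\ell(x).
\end{equation}
Its support is bounded, uniformly for bounded $t$. The Marchenko--Pastur equation says that $\mu_\ell=\int\nu_{\ell,t}\,dH(t)$. Put
\[
(T_\ell f)(t)=\int f\,d\nu_{\ell,t}.
\]
The entries of $f(S_\ell)$ are close to those of $(T_\ell f)(\Sigma)$ (Lemma \ref{rmt}), so $T_\ell$ is the bias operator of machine $\ell$. If $\lambda_i$ is above the local threshold and $f$ is the indicator of the corresponding outlier, then $T_\ell f$ is a multiple of the indicator of $\lambda_i$. That multiple is the limit of the squared correction factor of \cite{src}.

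Expand \eqref{nu} at infinity. This shows that $T_\ell x^r$ is a monic polynomial of degree $r$, whose coefficients are polynomials in the numbers $c_\ell\int x^jd\mu_\ell$, $1\le j<r$. For example, $T_\ell x=t$ and $T_\ell x^2=t^2+c_\ell t\int x\,d\mu_\ell$. Hence $T_\ell$ is invertible on polynomials, whatever the strength of the spikes.

\section{Algorithm}

The inputs are $K$, a degree $d$, a threshold $\tau>0$, a bound $L\ge\lambda_1$, and a level $\lambda_*$ in the population gap below $\lambda_K$. Let $g$ be the degree-$d$ Bernstein polynomial of $\mathbf 1_{(\lambda_*,L]}$ on $[0,L]$, so that $g(\Sigma)$ approximates $UU^\top$. The following three stages form \textbf{Algorithm 1}.

\subsection{Local debiasing}

Machine $\ell$ forms $\hat T_\ell$ by replacing $c_\ell\int x^jd\mu_\ell$ with $\tr(S_\ell^j)/n_\ell$. For a polynomial $h$, its debiased estimate of $h(\Sigma)$ is
\[
D_\ell(h)=(\hat T_\ell^{-1}h)(S_\ell).
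\]

\subsection{Identification of strong coordinates}

Machine $\ell$ computes $\hat\cA_\ell=\{a\in[p]:D_\ell(g)_{aa}>\tau\}$. If $|\hat\cA_\ell|>K/\tau$, it reports failure. Otherwise it sends
\[
\hat\cA_\ell,\qquad S_\ell^re_a,\qquad \tr(S_\ell^r)/n_\ell\qquad(a\in\hat\cA_\ell,\ 1\le r\le3d).
\]
Numbers are clipped to $[-p,p]$ and rounded to multiples of $1/p$. The message has $O(dp\log p)$ bits.

\subsection{Eigenspace recovery}

If a machine fails or the sets $\hat\cA_\ell$ differ, the output is arbitrary. Otherwise the server forms the matrix $V$ with columns $e_a$ and $S_\ell^re_a$, for $a\in\hat\cA_1$, $\ell\in[m]$ and $1\le r\le d$. To a column $v=S_\ell^re_a$ it attaches the index $a(v)=a$ and the polynomial $h_v=\hat T_\ell x^r$, with $h_v=1$ when $v=e_a$. It estimates $V^\top UU^\top V$ by the matrix
\[
W_{vv'}=D_1(g\,h_vh_{v'})_{a(v)a(v')},
\]
which can be computed from the messages. It then finds the top $K$ generalized eigenvectors $\xi_1,\dots,\xi_K$ of the pair $(W,V^\top V)$. The output is the projection onto the span of $V\xi_1,\dots,V\xi_K$, and is arbitrary if this is undefined.

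\section{Asymptotic properties}

\subsection{The limiting risk}

\begin{assumption}\label{a1}
The observations are independent $N(0,\Sigma)$ vectors. The numbers $m$ and $K$ are fixed, and $p/n_\ell\to c_\ell\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a2}
The eigenvalues $\lambda_1>\dots>\lambda_K$ are fixed. The others lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\lambda_K)$, and their empirical distribution converges to $H$.
\end{assumption}

\begin{assumption}\label{a3}
There is a set $\cA$ of fixed size $k$ such that $u_i[\cA]\to\alpha_i\in\R^k\setminus\{0\}$ for each $i\in[K]$, and
\[
\tau_0:=\min_{a\in\cA}\sum_{i=1}^K\alpha_{ia}^2>0,\qquad \max_{i\in[K],\,r\notin\cA}|u_{ir}|\le\delta_p\to0 .
\]
The limit \eqref{Pi} exists.
\end{assumption}

\begin{remark}
Assumption \ref{a3} separates strong from weak signals as in \cite{src}, and requires each leading eigenvector to have a strong coordinate. The limits always exist along subsequences. Unlike \cite{src}, we assume normality, but we do not assume that the spikes separate from the sample bulk. The bulk eigenvectors are arbitrary.
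\end{remark}

Put $s_i=|\alpha_i|^2$, $\pi=\tr\Pi$ and $\Pi'=d\Pi/d\pi$. Let $\E_t$ denote expectation over independent $x_\ell\sim\nu_{\ell,t}$. Let $\cH$ be the Hilbert space of sums $F=\sum_\ell f_\ell(t,x_\ell)$ of square-integrable $\R^k$-valued functions, with
\[
\|F\|^2=\int\E_t\big[F^\top\Pi'(t)F\big]\,d\pi(t).
\]
Let $\cK\subset\cH$ be the closure of the sums $\sum_\ell f_\ell(x_\ell)$ of polynomials that \emph{do not depend on $t$}. Since $\Pi(\{\lambda_i\})=\alpha_i\alpha_i^\top$, the function $F_i=s_i^{-1}\alpha_i\mathbf 1\{t=\lambda_i\}$ has norm one. Define
\begin{equation}\label{risk}
1-q_i=\inf_{F\in\cK}\|F_i-F\|^2,\qquad \mathscr R=2\sum_{i=1}^K(1-q_i).
\end{equation}
For $K=k=1$ this is \eqref{intro}.

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, $0<\tau<\tau_0$ and $\lambda_+<\lambda_*<\lambda_K$. Then Algorithm 1 satisfies
\[
\limsup_{p\to\infty}\E\rho^2\le\mathscr R+\eta_d,
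\]
where $\eta_d\to0$ as $d\to\infty$. The sequence $\eta_d$ depends only on the inputs and on the constants and limits in the assumptions.
\end{theorem}

\subsection{Optimality for finite $m$}

Fix any sequence $\Sigma_0$ satisfying the assumptions. We may take $\delta_p\ge p^{-1/3}$. Let $\mathbb G$ be the group of orthogonal matrices that fix $e_a$ for all $a\in\cA$. Let $\Theta_p$ consist of the matrices $O\Sigma_0O^\top$, $O\in\mathbb G$, whose leading eigenvectors have entries at most $\delta_p$ in absolute value off $\cA$. Thus all eigenvalues and all strong entries are known, and only a rotation of the weak coordinates is unknown.

\begin{theorem}\label{lower}
Suppose that Assumptions \ref{a1}--\ref{a3} hold for $\Sigma_0$. Every sequence of one-round protocols with budget $B_p=o(p^2)$ satisfies
\[
\liminf_{p\to\infty}\sup_{\Sigma\in\Theta_p}\E\rho^2\ge\mathscr R .
\]
If also $B_p/(p\log p)\to\infty$, the minimax risk over $\Theta_p$ with budget $B_p$ converges to $\mathscr R$.
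\end{theorem}

So enlarging the messages from nearly linear to any subquadratic length gains nothing, and neither does knowing the population spectrum. For $m=1$ the budget is no restriction, since any estimator can be rounded to $O(p\log p)$ bits.

The proof attaches to an arbitrary estimator an element of $\cH$, which records its correlations with the vectors $\psi(S_\ell)h(\Sigma)e_a$. Two compression lemmas show that short messages do not help the server to apply either $\Sigma$ or one machine's matrix to the sampling noise of another machine. An integration by parts on $\mathbb G$, in the spirit of the van Trees inequality \cite{gl}, then forces this element to lie in $\cK$.

\subsection{The role of the local phase transition}

When all $c_\ell$ equal $c$, put $\Psi(t)=c\int t'^2|t'-t|^{-2}dH(t')\in(0,\infty]$. A spike is above the local BBP threshold if $\Psi(\lambda_i)<1$, and below it if $\Psi(\lambda_i)>1$.

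\begin{theorem}\label{phase}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and fix $i\in[K]$.
\begin{itemize}
\item[(a)] If $s_i=1$, then $q_i=1$. Otherwise $s_i<q_i<1$.
\end{itemize}
Now let all $c_\ell$ equal $c$, and let $m\to\infty$ in \eqref{risk}.
\begin{itemize}
\item[(b)] Always $q_i\to1$. If $\Psi(\lambda_i)<1$, then $1-q_i=O(1/m)$.
\item[(c)] Let $\Psi(\lambda_i)>1$. Suppose that the component of $\{t>0:\Psi(t)>1\}$ containing $\lambda_i$ includes an interval on which $\Pi$ has a positive definite Lebesgue density. Then $m(1-q_i)\to\infty$.
\end{itemize}
\end{theorem}

By (a) and Theorem \ref{lower}, consistency with finitely many machines is possible exactly when the leading eigenvectors are sparse. This is asserted in \cite{src} for their estimator, and here it is proved for all protocols. Part (a) also says that some of the delocalized part can always be recovered. Pooled PCA has limiting error $O(1/m)$. In case (c), no one-round protocol with subquadratic messages has this rate.

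\section{An explicit example}

\begin{proposition}\label{white}
Let $\Sigma=I+\beta uu^\top$ with $\beta>0$, and let $s=s_1\in(0,1)$. Let $r_\ell\in(0,1)$ be the unique solution of
\[
\frac1{1-r_\ell}=\frac1{1-s}+\frac{\beta^2r_\ell}{c_\ell(1+\beta r_\ell)} .
\]
Then
\[
\frac1{1-q_1}=\frac1{1-s}+\sum_{\ell=1}^m\frac{\beta^2r_\ell}{c_\ell(1+\beta r_\ell)} .
\]
\end{proposition}

The first equation is the familiar Bayes fixed point for a rank-one model with Gaussian priors \cite{mio}, here with side information. As $s\to0$, the second becomes the accuracy of optimally weighted eigenvector averaging \cite{bah}. For equal machines it gives $1-q_1=O(1/m)$ for every $\beta$, so the condition on $\Pi$ in Theorem \ref{phase}(c) cannot be dropped.

The table lists limiting squared overlaps, computed from these formulas and from \cite{paul}, for $s=1/2$ and $c_\ell=1$. The local threshold is $\beta=1$.

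\begin{center}
\begin{tabular}{c|cc|ccc}
&\multicolumn{2}{c|}{$m=1$}&\multicolumn{3}{c}{$m=10$}\\
$\beta$&PCA&optimum&pooled PCA&one-round optimum&pooled optimum\\\hline
$0.5$&0&0.525&0.500&0.671&0.696\\
$1$&0&0.577&0.818&0.823&0.848\\
$2$&0.500&0.683&0.929&0.926&0.933
\end{tabular}
\end{center}

For $\beta=2$ and $m=1$, Theorem 6 of \cite{src} gives $0.622$ for the estimator proposed there, so that estimator is not optimal. The first two rows lie outside its assumptions.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Random matrix facts}

Constants $C$ do not depend on $p$. We drop the index $\ell$ when only one machine is involved. The norm of $S$ has bounded moments of all orders, and it is at most $C$ outside an event of exponentially small probability. For the polynomial expressions below, convergence in probability therefore implies convergence in $L^2$.

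For the same reason, a polynomial $\psi$ may be replaced by $\tilde\psi(x)=\psi(\min(x,C))$ with negligible error. Moreover,
\begin{equation}\label{lip}
\Sigma^{-1/2}X\mapsto\tilde\psi(S)\quad\text{is $Cp^{-1/2}$-Lipschitz in the Frobenius norm.}
\end{equation}
Indeed, $\tilde\psi(S)$ is a block of a Lipschitz function of the symmetric dilation of $X/\sqrt n$.

We use two published results. First, for deterministic unit vectors $y,y'$ and $\im z>0$,
\[
y^\top\{(S-z)^{-1}-(w(z)\Sigma-z)^{-1}\}y'\to0\quad\text{almost surely \cite{rm}.}
\]
Second, $w$ extends continuously from the upper half-plane to $\R\setminus\{0\}$, and $\mu$ has a continuous density on $(0,\infty)$, proportional to $|\im w(x)|/x$ \cite{sc}. Put
\[
\zeta(z)=z/w(z),\qquad \mathcal N=\{x>0:\im w(x)=0\}.
\]
Then $\mu(\mathcal N)=0$.

\begin{lemma}\label{rmt}
\begin{itemize}
\item[(a)] For a polynomial $\psi$, let $\Delta=\psi(S)-(T\psi)(\Sigma)$. Then $\sup_{|y|,|y'|\le1}\E(y^\top\Delta y')^2\to0$, and $\max_r|\Delta_{rr}|\to0$ in probability.
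\item[(b)] $\mu\le C\nu_t$ for all $t\in[\lambda_-,\lambda_1]$.
\item[(c)] For $t>0$, the restriction of $\nu_t$ to the complement of $\mathcal N$ is absolutely continuous with respect to $\mu$. Its restriction to $\mathcal N$ is concentrated on $\{x:\zeta(x)=t\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The resolvent limit holds for every sequence of unit vectors, and the spectra are bounded. This gives the first claim. The second follows from \eqref{lip}, Gaussian concentration and a union bound.

(b) Let $\im z>0$. Then $\im w\le0$ by \eqref{nu}. Also $\im\zeta>0$, since $-1/\zeta$ is the Stieltjes transform of the probability measure $(1-c)\delta_0+c\mu$. The Marchenko--Pastur equation reads $z=\zeta-c\int t'\zeta/(t'-\zeta)\,dH(t')$. Taking imaginary parts gives
\begin{equation}\label{zeta}
c\int\frac{t'^2}{|t'-\zeta|^2}\,dH(t')<1 .
\end{equation}
Next,
\[
\im\frac1{tw-z}=\frac{\im z-t\im w}{|w|^2|t-\zeta|^2}.
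\]
For $t,t'\in[\lambda_-,\lambda_1]$, the ratio of this quantity at $t'$ to its value at $t$ is at most $C|t-\zeta|^2/|t'-\zeta|^2\le C(1+|t'-\zeta|^{-2})$. Integrate over $t'\sim H$, use \eqref{zeta}, and apply Stieltjes inversion.

(c) Near any $x>0$ with $tw(x)\ne x$, the measure $\nu_t$ has a continuous density proportional to
\begin{equation}\label{dens}
t\,|\im w(x)|\,/\,|tw(x)-x|^2 .
\end{equation}
This proves both claims on $(0,\infty)$. Finally, $\nu_t(\{0\})=1/(1+t\kappa_0)$, where $\kappa_0=\lim_{z\uparrow0}(-w(z)/z)\in(0,\infty]$. So if one $\nu_t$ charges zero, they all do, and so does $\mu$.
\end{proof}

A \emph{population vector} is $y=\sum_{a\in\cA}h_a(\Sigma)e_a$, for a fixed continuous $\R^k$-valued function $h$. An \emph{elementary vector} $v$ is a finite sum of terms $\psi(S_\ell)y$, with $\psi$ a fixed polynomial. Its \emph{symbol} $F_v\in\cH$ is the corresponding sum of the functions $\psi(x_\ell)h(t)$. Symbols are dense in $\cH$. Lemma \ref{rmt}(a), applied twice when two machines are involved, gives
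\begin{equation}\label{iso}
\langle v,v'\rangle\to\langle F_v,F_{v'}\rangle\quad\text{in }L^2\qquad\text{for elementary }v,v'.
\end{equation}
Up to a deterministic factor $1+o(1)$, $u_i$ is a population vector with symbol $F_i$.

Every $F\in\cH$ can be written as $F=f_0(t)+\sum_\ell f_\ell(t,x_\ell)$ with $\E_tf_\ell=0$ for $\ell\ge1$. The terms are orthogonal, which also shows that $\cH$ is complete. By Lemma \ref{rmt}(b),
\begin{equation}\label{dom}
\|f_0\|_{L^2(\Pi)}^2+\sum_\ell\int\|f_\ell(\cdot,x)\|_{L^2(\Pi)}^2\,d\mu_\ell(x)\le C\|F\|^2 .
\end{equation}

\section{Proof of Theorem \ref{upper}}

Let $\varepsilon_d$ be the maximum of $|g-\mathbf 1_{(\lambda_*,L]}|$ over $[\lambda_-,\lambda_+]\cup\{\lambda_1,\dots,\lambda_K\}$. Then $\varepsilon_d\to0$. Fix a large $d$, so that $\varepsilon_d<\min(\tau,\tau_0-\tau)$.

The coefficients of $\hat T_\ell$ converge to those of $T_\ell$. By Lemma \ref{rmt}(a), $D_\ell(g)_{rr}$ is within $\varepsilon_d+o_p(1)$ of $(UU^\top)_{rr}$, uniformly in $r$. Hence every $\hat\cA_\ell$ equals $\cA$ with probability tending to one. Since $k\le K/\tau_0$, no machine then fails. Clipping and rounding change each column by $o_p(1)$.

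By \eqref{iso}, $V^\top V$ converges to the Gram matrix $G$ of the symbols of the columns. This matrix is nonsingular. Indeed, if a polynomial sum $\sum_\ell f_\ell(x_\ell)$ has norm zero, then Lemma \ref{rmt}(b) and $\Pi(\R)=I_k$ show that each $f_\ell$ has zero variance under $\mu_\ell$. Since $\mu_\ell$ has infinite support, each $f_\ell$ is constant, and the constants sum to zero.

For a coefficient vector $\xi$, let $F$ be the symbol of $V\xi$ and put $\bar F(t)=\E_tF$. Lemma \ref{rmt}(a) gives
\[
\xi^\top W\xi\to\int g\,\bar F^\top\Pi'\bar F\,d\pi,\qquad
|U^\top V\xi|^2\to\int\mathbf 1_{(\lambda_*,L]}\,\bar F^\top\Pi'\bar F\,d\pi .
\]
The two limits differ by at most $\varepsilon_d\|\bar F\|^2\le\varepsilon_d\,\xi^\top G\xi$. The algorithm maximizes the trace of the first quadratic form over $K$-dimensional subspaces of the range of $V$. The second form has rank at most $K$, so its maximal trace is $\sum_i|P_Vu_i|^2$, where $P_V$ projects onto that range. Therefore
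\[
\sum_i|\hat Pu_i|^2\ge\sum_i|P_Vu_i|^2-2K\varepsilon_d-o_p(1).
\]
By \eqref{iso}, $|P_Vu_i|^2$ converges to the squared norm of the projection of $F_i$ onto the polynomial sums of degree at most $d$. This increases to $q_i$ as $d\to\infty$. The loss is bounded, so the theorem follows. \qed

\section{Two compression lemmas}

In this section and the next, $\Sigma=O\Sigma_0O^\top$ with $O$ Haar distributed on $\mathbb G$. Population vectors then have the form $y=Oy^0$ with $y^0$ deterministic. By rotation invariance, Lemma \ref{rmt} and \eqref{iso} hold uniformly in $O$. The letter $Y$ denotes a fixed finite list of population vectors that includes $e_a$, $a\in\cA$. A random variable is \emph{short} if it takes at most $e^{\beta_p}$ values, where $\beta_p=o(p^2)$.

For a continuous function $\chi$, let $\omega_\chi(x)=\E[\chi(t')\mid x]$, where $t'\sim H$ and $x\mid t'\sim\nu_{t'}$. Averaging Lemma \ref{rmt}(a) over the eigenvectors of $\Sigma$ gives
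\begin{equation}\label{trace}
p^{-1}\tr\{\psi(S)\chi(\Sigma)\}\to\int\psi\,\omega_\chi\,d\mu\quad\text{in }L^2 .
\end{equation}
Since $\mu$ has no atoms in $(0,\infty)$, this extends to bounded piecewise continuous $\psi$ on $[0,\infty)$ that are continuous at zero.

\begin{lemma}\label{comp}
Let $X$ be the data of one machine, $M$ any short variable, $\psi$ and $\omega$ polynomials, and $\chi$ continuous. Then
\begin{align*}
\text{(a)}\quad&p^{-1}\E\big\|\E[\psi(S)\mid\Sigma,M]-(T\psi)(\Sigma)\big\|_F^2\to0,\\
\text{(b)}\quad&\limsup\,p^{-1}\E\big\|\E[\chi(\Sigma)\mid X,Y,M]-\omega(S)\big\|_F^2\le\|\omega-\omega_\chi\|_{L^2(\mu)}^2 .
\end{align*}
\end{lemma}

\begin{proof}
(a) Condition on $\Sigma$, and put $Z=\tilde\psi(S)-\E\tilde\psi(S)$. For each value $j$ of $M$, let $D_j$ be the direction of $\E[Z\mid M=j]$, normalized in Frobenius norm. By \eqref{lip}, each $\langle D_j,Z\rangle$ is sub-Gaussian with variance proxy $C/p$. Hence
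\[
\E\big\|\E[Z\mid M]\big\|_F\le\E\max_j\langle D_j,Z\rangle\le C\sqrt{\beta_p/p}=o(\sqrt p).
\]
Since $\|Z\|_F\le C\sqrt p$, the second moment is $o(p)$. By Lemma \ref{rmt}(a), $\E\psi(S)-(T\psi)(\Sigma)$ tends to zero in operator norm.

(b) We show that the posterior of $\Sigma$ is nearly invariant under rotations inside narrow spectral windows of $S$.

Fix $\kappa>0$ and a dyadic $\epsilon>0$. Among the intervals $I_b=[b\epsilon,(b+1)\epsilon)$, retain those with $\mu(I_b)\ge\kappa\epsilon$. The discarded mass is at most $C\kappa$. For retained $b$, let $E_b$ be the intersection of the range of $\mathbf 1_{I_b}(S)$ with $Y^\perp$, and let $P_b$ project onto $E_b$. Then $P_b-\mathbf 1_{I_b}(S)$ has bounded rank. With probability tending to one, every $E_b$ has dimension at least $\kappa\epsilon p/2$. This event depends only on $(X,Y)$, and its complement contributes $o(1)$, so we work on it.

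Condition on $(X,Y)$. Let $R$ be Haar distributed on $\prod_bSO(E_b)$, acting as the identity on the orthogonal complement. For a matrix $A$ put
\[
\mathcal E(A)=\E_R[RAR^\top]=\sum_b\frac{\tr(P_bA)}{\dim E_b}P_b+P_*AP_*,\qquad P_*=I-\sum_bP_b .
\]
The law of $\Sigma$ given $Y$ is invariant under conjugation by $R$. With respect to this law, the posterior $\mathsf P$ has density proportional to $\exp\{-\frac n2\tr(S\Sigma^{-1})\}$. Let $\mathsf Q$ be the law of $R\Sigma R^\top$ when $\Sigma\sim\mathsf P$. Its density is the $R$-average of the density of $\mathsf P$. By Jensen's inequality,
\[
\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac n2\,\E_{\mathsf P}\tr\{(\mathcal E(S)-S)\Sigma^{-1}\}.
\]
Write $f^\epsilon$ for the $\mu$-average of a function $f$ over the intervals $I_b$. By \eqref{trace}, the expectation of the trace divided by $p$ tends to
\[
\sum_b\int_{I_b}(x^\epsilon-x)\,\omega_{1/t}\,d\mu=\sum_b\int_{I_b}(x^\epsilon-x)(\omega_{1/t}-\omega_{1/t}^\epsilon)\,d\mu\le\epsilon\,\eta(\epsilon).
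\]
Here $\eta(\epsilon)=\|\omega_{1/t}-\omega_{1/t}^\epsilon\|_{L^1(\mu)}$, which tends to zero with $\epsilon$ by martingale convergence. Thus
\begin{equation}\label{kl}
\E\,\mathrm{KL}(\mathsf P\|\mathsf Q)\le Cp^2\{\epsilon\eta(\epsilon)+o(1)\}.
\end{equation}

Put $Z=\chi(\Sigma)-\mathcal E(\chi(\Sigma))$, and let $D_j$ be the normalized direction of $\E[Z\mid X,Y,M=j]$. For fixed $\Sigma$, the map $R\mapsto\langle D_j,R\chi(\Sigma)R^\top-\mathcal E(\chi(\Sigma))\rangle$ is centered and $C$-Lipschitz. A $1$-Lipschitz function on a product of groups $SO(n_b)$, with the Frobenius metric, is sub-Gaussian with variance proxy $C/\min_bn_b$ \cite[Theorem 5.17]{mec}. So under $\mathsf Q$ each $\langle D_j,Z\rangle$ is centered and sub-Gaussian with proxy $C/(\kappa\epsilon p)$. For $\theta>0$, the variational formula for relative entropy gives
\[
\theta\,\E_{\mathsf P}\max_j\langle D_j,Z\rangle\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\beta_p+\frac{C\theta^2}{\kappa\epsilon p}.
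\]
Take expectations, optimize $\theta$, and use \eqref{kl}:
\[
\limsup\,p^{-1/2}\,\E\big\|\E[Z\mid X,Y,M]\big\|_F\le C\sqrt{\eta(\epsilon)/\kappa}.
\]
As $\|Z\|_F\le C\sqrt p$, the same bound holds for the second moment divided by $p$.

Finally, \eqref{trace} gives $\limsup p^{-1}\E\|\mathcal E(\chi(\Sigma))-\omega_\chi^\epsilon(S)\|_F^2\le C\kappa$, and
\[
p^{-1}\E\|\omega_\chi^\epsilon(S)-\omega(S)\|_F^2\to\|\omega_\chi^\epsilon-\omega\|_{L^2(\mu)}^2 .
\]
Apply the triangle inequality, let $\epsilon\to0$, and then let $\kappa\to0$.
\end{proof}

Call $v$ a \emph{one-round vector} if, up to an error tending to zero in $L^2$, it is a uniformly bounded function of $(M_1,\dots,M_m,Y)$, where each $M_\ell$ is a short function of $(X_\ell,Y)$. These vectors form a linear space. By clipping and rounding, it contains the elementary vectors.

For a one-round vector $v$, a diagonal argument, \eqref{iso} and the Riesz theorem give a subsequence and a \emph{symbol} $F_v\in\cH$ such that
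\begin{equation}\label{sym}
\E\langle v,v'\rangle\to\langle F_v,F_{v'}\rangle\ \text{ for all elementary }v',\qquad \|F_v\|^2\le\liminf\E|v|^2 .
\end{equation}
Limits below are taken along this subsequence.

\begin{lemma}\label{red}
Fix $\ell,j\in[m]$, a polynomial $\psi$, a continuous $\chi$ and a population vector $y$. There is a constant $C$ such that every one-round vector $v$ satisfies
\[
\limsup\big|\E\langle v,\psi(S_\ell)\chi(\Sigma)(S_j-\Sigma)y\rangle\big|\le C\|F_v\| .
\]
\end{lemma}

\begin{proof}
The number $\sigma^2=y^\top\Sigma y$ is deterministic and converges. We may assume that its limit is positive, since otherwise the left side is zero. Add $y$ and $\Sigma y$ to $Y$, and put
\[
\gamma=X_j^\top y/\sigma,\qquad J=I-\Sigma yy^\top/\sigma^2,\qquad X^\circ=JX_j,\qquad S^\circ=JS_jJ^\top .
\]
Then $\gamma$ is standard Gaussian and independent of $(\Sigma,X^\circ,(X_{j'})_{j'\ne j})$. Given $Y$, the pair $(X^\circ,\gamma)$ and the matrix $X_j$ determine each other. Moreover,
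\[
b:=JS_jy=\sigma X^\circ\gamma/n_j=(S_j-\Sigma)y+o_{L^2}(1).
\]
Let $\Xi$ be a random matrix whose norm has bounded moments, with $(\Xi,X^\circ)$ independent of $\gamma$. Then
\begin{equation}\label{noise}
\E|\Xi b|^2=\frac{\sigma^2}{n_j}\E\tr(\Xi S^\circ\Xi^\top)\le\frac Cp\,\E\|\Xi\|_F^2+o(1).
\end{equation}

\emph{Step 1: reduction to $\ell=j$.} Suppose $\ell\ne j$. Condition on $\Sigma$, $M_\ell$ and the data of all machines other than $\ell$. This fixes $v$ and $b$, and replaces $\psi(S_\ell)$ by $\E[\psi(S_\ell)\mid\Sigma,M_\ell]$. By Lemma \ref{comp}(a) and \eqref{noise}, we may replace the latter by $(T_\ell\psi)(\Sigma)$. Absorb this factor into $\chi$. It remains to bound $\E\langle\psi(S_j)v,\chi(\Sigma)b\rangle$, with $\psi=1$ in the case just treated.

\emph{Step 2: removal of $\chi(\Sigma)$.} Let $M=(M_{j'})_{j'\ne j}$ and condition on $(X_j,Y,M)$. This fixes $\psi(S_j)v$ and $b$, and replaces $\chi(\Sigma)$ by
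\[
\E[\chi(\Sigma)\mid X_j,Y,M]=\E[\chi(\Sigma)\mid X^\circ,Y,M].
\]
The equality holds because $\gamma$ is independent of $(\Sigma,X^\circ,M)$. For $\delta\in(0,1)$, choose a polynomial $\omega$ with $\|\omega-\omega_\chi\|_{L^2(\mu_j)}\le\delta$. The matrix $\omega(S_j)-\omega(S^\circ)$ has bounded rank. By Lemma \ref{comp}(b) and \eqref{noise},
\[
\limsup\big|\E\langle\psi(S_j)v,\chi(\Sigma)b\rangle-\E\langle v,\psi(S_j)\omega(S^\circ)b\rangle\big|\le C_v\,\delta .
\]

\emph{Step 3: conclusion.} Consider elementary vectors that involve only machine $j$. By \eqref{iso}, multiplication by $J$, $J^\top$ or $S_j$ maps such a vector to another one, up to $o_{L^2}(1)$. Hence $\psi(S_j)\omega(S^\circ)b=v'+o_{L^2}(1)$ for an elementary $v'$. By \eqref{noise}, $\|F_{v'}\|\le C\|\omega\|_{L^2(\mu_j)}\le C$, uniformly in $\delta$. Now \eqref{sym} bounds the required limit by $C\|F_v\|+C_v\delta$. Let $\delta\to0$.
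\end{proof}

\section{Proof of Theorem \ref{lower}}

So far the messages were allowed to depend on $Y$. We now use the fact that a real protocol sees only the data.

\begin{lemma}\label{stein}
Let $y,y'$ be population vectors, where the symbol $h$ of $y$ satisfies $\int d\Pi\,h=0$. Put
\[
\xi=y-\sum_{j=1}^mc_j^{-1}\big\{\Sigma^{-1}(S_j-\Sigma)y-(S_j-\Sigma)\Sigma^{-1}y\big\}.
\]
Let the matrix $A$ be a function of $(X_1,\dots,X_m)$ whose norm has bounded moments. Then
\[
\E\langle Ay',\xi\rangle=\langle y,y'\rangle\,p^{-1}\E\tr A+o(1).
\]
\end{lemma}

\begin{proof}
Let $P$ project onto the coordinates outside $\cA$, and let $\tilde y=Py$. The hypothesis on $h$ gives $|\tilde y-y|\to0$.

For $r,r'\notin\cA$, let $\partial_{rr'}$ be the derivative at $\theta=0$ along $O\mapsto\exp\{\theta(e_re_{r'}^\top-e_{r'}e_r^\top)\}O$, with the data held fixed. Then $\partial_{rr'}y'=e_ry'_{r'}-e_{r'}y'_r$, and likewise for $\tilde y$. The likelihood $\mathcal L$ satisfies
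\[
\partial_{rr'}\log\mathcal L=\sum_jn_j(C_j)_{rr'},\qquad C_j=\Sigma^{-1}S_j-S_j\Sigma^{-1}.
\]
By invariance of Haar measure, $\partial_{rr'}\{(Ay')_r\,\tilde y_{r'}\,\mathcal L\}$ integrates to zero over $O$. Integrate over the data and sum over $r,r'\notin\cA$:
\[
\E\Big[\tr(PA)\langle y',\tilde y\rangle-\langle Py',A\tilde y\rangle-(p-k-1)\langle Ay',\tilde y\rangle+\sum_jn_j\langle Ay',PC_j\tilde y\rangle\Big]=0 .
\]
The vector $C_jy$ is the expression in braces in the definition of $\xi$. Each of its $k$ strong coordinates tends to zero in $L^2$. Divide by $p$ to finish.
\end{proof}

\begin{proposition}\label{struct}
Let $A_0$ be a matrix of bounded rank and norm, computed by the server of a deterministic one-round protocol with budget $o(p^2)$. Let $y_0$ be a population vector. Then the symbol of $v=A_0y_0$ belongs to $\cK$.
\end{proposition}

\begin{proof}
\emph{Step 1: linear constraints.} Draw $t'\sim H$ and, given $t'$, independent $x'_\ell\sim\nu_{\ell,t'}$. Each $x'_\ell$ has law $\mu_\ell$. For continuous $h$ with $\int d\Pi\,h=0$, a polynomial $\psi$ and $\ell\in[m]$, define
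\[
\Delta_hF(x')=\int h(t)^\top\Pi'(t)F(t,x')\,d\pi(t),\qquad \Lambda(F)=\E\big[\psi(x'_\ell)\,\Delta_hF(x')\big].
\]
By \eqref{dom}, $\Lambda$ is a continuous linear functional on $\cH$. It vanishes on $\cK$.

Let $\xi$ be as in Lemma \ref{stein}. Lemma \ref{rmt}(a) gives
\[
p^{-1}\E\tr\{\psi(S_\ell)\psi'(S_j)\}\to\E[\psi(x'_\ell)\psi'(x'_j)]
\]
for every polynomial $\psi'$ and every $j$. So Lemma \ref{stein}, with $A=\psi(S_\ell)\psi'(S_j)$, shows that $\E\langle v',\psi(S_\ell)\xi\rangle\to\Lambda(F_{v'})$ for every elementary $v'$. With $A=\psi(S_\ell)A_0$, which has bounded rank, it shows that $\E\langle v,\psi(S_\ell)\xi\rangle\to0$.

The vector $\psi(S_\ell)\xi$ is a linear combination of an elementary vector and vectors of the form in Lemma \ref{red}. Apply that lemma to the one-round vector $v-v'$:
\[
|\Lambda(F_{v'})|\le C\|F_v-F_{v'}\|.
\]
Letting $F_{v'}\to F_v$ gives $\Lambda(F_v)=0$, for all $h$, $\psi$ and $\ell$.

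\emph{Step 2: solving the constraints.} By \eqref{dom} we may write $F_v=f_0(t)+\sum_\ell f_\ell(t,x_\ell)$, now normalized by $\int f_\ell(t,x)\,d\mu_\ell(x)=0$. Correspondingly,
\[
\Delta_hF_v=d_0+\sum_\ell d_\ell(x'_\ell),
\]
where $d_0$ is a constant and $d_\ell\in L^2(\mu_\ell)$ is centered. By Step 1, this variable is orthogonal to every polynomial in a single $x'_\ell$. It is therefore orthogonal to itself, and so it vanishes.

Given $t'$, the summands are independent. Hence each $d_\ell$ is $\nu_{\ell,t'}$-almost surely constant, for $H$-almost every $t'$. Since $\mu_\ell\le C\nu_{\ell,t'}$ and $d_\ell$ is centered, $d_\ell=0$ in $L^2(\mu_\ell)$. Then also $d_0=0$.

Let $h$ run over a countable dense subset of the orthogonal complement of the constants in $L^2(\Pi)$. We find that $f_0$ is a constant in $L^2(\Pi)$. Likewise, for $\mu_\ell$-almost every $x$, the function $f_\ell(\cdot,x)$ equals a constant $f^*_\ell(x)$ in $L^2(\Pi)$. On the $\mu_\ell$-null set $\mathcal N_\ell$, put $f^*_\ell(x)=f_\ell(\zeta_\ell(x),x)$ where this is defined, and zero elsewhere. By Fubini's theorem and Lemma \ref{rmt}(c), $f_\ell(t,x_\ell)=f_\ell^*(x_\ell)$ in $\cH$.

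Polynomials are dense in $L^2$ of the compactly supported matrix measure $\int\nu_{\ell,t}\,d\Pi(t)$. Hence $F_v\in\cK$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
The Haar probability of $\Theta_p$ tends to one and the loss is bounded. So it suffices to bound the Bayes risk, and for this we may assume that the protocol is deterministic.

Fix $i$ and put $v=\hat Pu_i$. Take any subsequence along which $\E|v|^2$ tends to a limit $Q$, and a further one along which \eqref{sym} holds. Since $|v|^2=\langle v,u_i\rangle$, we have $\langle F_v,F_i\rangle=Q$ and $\|F_v\|^2\le Q$. By Proposition \ref{struct}, $F_v\in\cK$. Therefore
\[
1-q_i\le\|F_i-F_v\|^2\le1-2Q+Q .
\]
Thus $\limsup\E|\hat Pu_i|^2\le q_i$, and summing over $i$ gives the lower bound.

Every sequence in $\Theta_p$ satisfies the assumptions with the same constants and limits. So Theorem \ref{upper} holds uniformly over $\Theta_p$. If $B_p/(p\log p)\to\infty$, then for each fixed $d$ Algorithm 1 eventually respects the budget. Letting $d\to\infty$ proves the last assertion.
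\end{proof}

\section{Proof of Theorem \ref{phase}}

(a) The projection of $F_i$ onto the constants is $\alpha_i$. Hence $q_i\ge s_i$, which settles the case $s_i=1$.

Let $s_i<1$. Choose polynomials $\psi$ such that $T_1\psi\to\mathbf 1\{t=\lambda_i\}$ uniformly on the support of $\Pi$. Then $\langle F_i-\alpha_i,\psi(x_1)\alpha_i\rangle\to s_i(1-s_i)>0$. So $F_i-\alpha_i$ is not orthogonal to $\cK$, and $q_i>s_i$. The functional $\Lambda$ with $\psi=1$ and $h=F_i-\alpha_i$ vanishes on $\cK$ and equals $1-s_i$ at $F_i$. Hence $q_i<1$.

(b) By symmetry and convexity we may take $f_\ell=f/m$ in \eqref{risk}. Then
\begin{equation}\label{bv}
1-q_i=\inf_f\Big\{\|Tf-F_i\|^2+\frac1m\|f(x_1)-Tf\|^2\Big\},
\end{equation}
where $f$ ranges over $L^2(\int\nu_t\,d\Pi(t))$. Polynomials $f$ make the first term arbitrarily small, so $q_i\to1$.

If $\Psi(\lambda_i)<1$, there is a point $x_*>0$ outside the support of $\mu$ with $\zeta(x_*)=\lambda_i$ \cite{sc}. For $t=\lambda_i$ the transform \eqref{nu} has a pole there, so $\theta^2:=\nu_{\lambda_i}(\{x_*\})>0$. By Lemma \ref{rmt}(c), no other $\nu_t$ charges $x_*$. The function $f=(s_i\theta^2)^{-1}\alpha_i\mathbf 1_{\{x_*\}}$ therefore has $Tf=F_i$, and \eqref{bv} gives $1-q_i\le(\theta^{-2}-1)/m$.

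(c) Suppose that $m(1-q_i)$ is bounded along a subsequence. Then near-minimizers of \eqref{bv} are bounded in $L^2(\int\nu_t\,d\Pi)$. The operator $T$ is a contraction, so a weak limit $f$ satisfies $Tf=F_i$ in $L^2(\Pi)$.

Let $\mathcal I$ be the component in the statement, and let $\mathcal I_0\subset\mathcal I$ be the interval on which $\Pi$ has a positive definite density. Then $f\in L^2(\nu_{t_0})$ for some $t_0\in\mathcal I_0$.

The function $\Psi$ is lower semicontinuous on $\mathbb C$. By \eqref{zeta}, each point of $\mathcal I$ has a complex neighbourhood that contains no value of $\zeta$ or $\bar\zeta$. For $t\in\mathcal I$, Lemma \ref{rmt}(c) then gives $\nu_t(\mathcal N)=0$, and \eqref{dens} gives
\[
\frac{d\nu_t}{d\nu_{t_0}}(x)=\frac{t\,|t_0-\zeta(x)|^2}{t_0\,(t-\zeta(x))(t-\overline{\zeta(x)})},\qquad x>0 .
\]
The right side is analytic and locally bounded in $t$, uniformly in $x$. The mass $\nu_t(\{0\})$ is analytic too. Hence $Tf$ is real analytic on $\mathcal I$. It vanishes almost everywhere on $\mathcal I_0$, and so on all of $\mathcal I$. This contradicts $\alpha_i^\top(Tf)(\lambda_i)=1$. \qed

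\section{Proof of Proposition \ref{white}}

Put $\lambda=1+\beta$. Here $\Pi=\alpha_1\alpha_1^\top\delta_\lambda+(I-\alpha_1\alpha_1^\top)\delta_1$, so the directions orthogonal to $\alpha_1$ decouple. Thus $s(1-q_1)$ is the infimum in \eqref{intro}, with $t\sim s\delta_\lambda+(1-s)\delta_1$.

Let $Z=\mathbf 1\{t=\lambda\}$. Each $f_\ell(x_\ell)$ is a constant plus $a_\ell Z+\varepsilon_\ell$, where the centered variables $\varepsilon_\ell$ are uncorrelated with $Z$ and with each other. The best affine predictor of $Z$ from these variables has reciprocal mean squared error $\{s(1-s)\}^{-1}+\sum_\ell a_\ell^2/\E\varepsilon_\ell^2$. Each term can be optimized separately. If $r_\ell$ denotes the value of $q_1$ for machine $\ell$ alone, this gives
\[
\frac1{1-q_1}-\frac1{1-s}=\sum_\ell\Big(\frac1{1-r_\ell}-\frac1{1-s}\Big).
\]

It remains to compute $r$ for one machine. We have $\nu_1=\mu$ and $1-w=cw/(w-z)$. Comparing Stieltjes transforms shows that $d\mu=\phi\,d\nu_\lambda$, where $\phi(x)=1+\beta/c-\beta x/(c\lambda)$. Hence
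\[
1-r=\frac1s\,\E\operatorname{Var}(Z\mid x)=\int\frac{d\mu}{\phi+s/(1-s)}=\frac{c\lambda}\beta\,G,
\]
where $G=\int(z-x)^{-1}d\mu(x)$ and $z=\frac{c\lambda}\beta\big(\frac1{1-s}+\frac\beta c\big)$. This $z$ lies to the right of the support of $\mu$, because $\phi\ge0$ on that support. Substituting into the Marchenko--Pastur relation $z=1/G+1/(1-cG)$ gives the stated equation for $r$.

Finally, $r/(1-r)-\beta^2r/\{c(1+\beta r)\}$ is convex on $[0,1)$ and vanishes at zero. It therefore takes the value $s/(1-s)>0$ only once. \qed

\end{document}
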